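# APPROACHABILITY IN TWO AND THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Blackwell [4] determined the convex sets in $N$-space to which a player of a repeated game can drive the average of his vector payoffs. For sets which are not convex he obtained a complete answer when $N=1$: it is enough to compare the set with two numbers, the values of the game and of its transpose. He left the case $N\ge2$ open, and showed that in the plane a set may be neither approachable nor excludable.

We ask in which dimensions the problem admits a finite test. For $N=2$ we give one. It determines whether a semialgebraic set, for instance a finite union of polygons, discs and segments, is approachable, excludable or neither, and for rational data it is an algorithm. For $N=3$ we show that no algorithm decides approachability, even for one fixed matrix and finite unions of triangles and segments.

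Let $M=\|m(i,j)\|$ be a finite matrix of probability distributions on a cube $X$ in $N$-space, with means $\bar m(i,j)$. At each play I chooses a row and II a column, by lotteries which may depend on the earlier payoffs, and a payoff is drawn from $m(i,j)$. Write $\bar x_n$ for the average of the first $n$ payoffs and $d$ for distance. A set $S$ is *approachable* if I has a strategy such that for every $\epsilon>0$ there is an $n_0$ with
$$\operatorname{Prob}\{d(\bar x_n,S)\ge\epsilon\text{ for some }n\ge n_0\}<\epsilon$$
against every strategy of II. It is *excludable* if, for some $t>0$, the set $\{x\in X:d(x,S)\ge t\}$ is approachable in the transposed matrix $M'$. Both properties depend only on the part of the closure of $S$ lying in $X$, so we take $S$ compact.

With $p$ ranging over probability vectors, put
$$w(u)=\min_p\max_j\sum_i p_i\,u\cdot\bar m(i,j).$$
This function is continuous, positively homogeneous and semialgebraic. Call a unit vector $u$ *safe at* $x$ if $u\cdot x\ge w(u)$. Call it a *normal* to a compact set $K$ at $x$ if $x$ is a point of $K$ nearest to $x+tu$ for some $t>0$. A nonempty compact set is a *B-set* if every normal at each of its points is safe there. Blackwell proved the sufficiency, and Hou [10] and Spinat [13] the necessity, in the following criterion.

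*A compact set is approachable if and only if it contains a B-set.*

Finite unions of B-sets are B-sets. So are Hausdorff limits. Indeed, if $K_n\to K$ and $u$ is normal to $K$ at $x$, then for small $t$ the point $x$ is the only point of $K$ nearest to $x+tu$. The nearest points of $K_n$ therefore tend to $x$, and the inequality passes to the limit. Consequently an approachable $S$ contains a largest B-set, which we call its *core* $K(S)$. The core of any other set is empty. Once a nonempty core is known, Blackwell's strategy for it approaches $S$.

The criterion calls for a search among all closed subsets of $S$. The known general construction peels $S$ in an infinite sequence of steps, and need not stop when $S$ is approachable; see Telgarsky [14]. As Soulaimani, Quincampoix and Sorin [2] identified B-sets with the discriminating domains of a differential game, in which setting the free boundary of the core is a semipermeable barrier [7]. For convex sets in unbounded dimension, Mannor and Tsitsiklis [11] showed that deciding approachability is NP-hard.

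In §2 we prove that the core of any compact plane set is cut out of it along straight lines of a special kind. That these lines are critical, in the sense defined there, is a form of semipermeability. The new point is that each must touch the boundary of $S$, and this leads in §3 to the finite test. The case $N=3$ is treated in §4. The same threshold of dimension occurs in the reachability problem for piecewise constant vector fields [1], and games on graphs with Boolean combinations of mean payoff objectives are known to be undecidable [15]. Our construction uses the coding of counter machines by prime powers [12, 9], and the idea, familiar from timed games [6], of letting the opponent challenge each step of a computation.

**2. The boundary of the core.** Let $N=2$. The lines
$$L(u)=\{x:u\cdot x=w(u)\},\qquad |u|=1,$$
will be called *critical*. A boundary point of $S$ is *smooth* if the boundary is, near this point, the graph of a continuously differentiable function of one of the coordinates. Otherwise it is a *corner*. A line *touches* $S$ if it passes through a corner or is tangent to the boundary at a smooth point.

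**Theorem 1.** *Let $N=2$ and let $S$ be any compact set. Every boundary point of $K(S)$ lies on the boundary of $S$ or on a critical line which touches $S$.*

The proof consists in moving the sides of a polygonal B-set outward until $S$ stops them. It rests on the following remark.

(1) *Let $P$ be a B-set and $\Delta$ a compact convex set. If every normal to $\Delta$ at a point outside $P$ is safe at some point of $\Delta$, then $P\cup\Delta$ is a B-set.*

For let $u$ be normal to the union at $x$. If $x\in P$, then $u$ is normal to $P$. If not, $x$ maximizes $u\cdot x$ on $\Delta$, so $u$ is safe at $x$.

*Proof of Theorem 1.* We may suppose that $K=K(S)$ is not empty. Let $D$ consist of $\nu$ equally spaced unit vectors, with $\nu\ge8$ even. A *polygon* will mean a finite union of compact convex polygons which have interior points and whose sides have normals in $D$.

Near a boundary point the complement of a polygon consists of open sectors, which we call *gaps*. A vector $u$ is a normal at that point exactly when a gap contains a small open half-disc facing $u$. A *side*, with normal $u$, is a maximal open segment at each point of which the half-disc facing $u$ is a gap. The ends of the sides are the *vertices*. At an end of a side, the adjoining gap has an angle $\theta\ne\pi$ with $0<\theta<2\pi$.

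Let $P\subset S'$ be polygons. A side $E$ of $P$ with normal $u$ is *held* by $S'$ if, at some point $a$ of its closure, a gap of $S'$ lies in the half-plane $\{x:u\cdot(x-a)>0\}$. In that case the line of $E$ passes through a vertex of $S'$: either $a$ is a vertex, or the gap is a half-disc and the line contains a side of $S'$.

We first approximate $S$ and $K$ by polygons. Let $Q$ be the regular polygon with normals $D$ circumscribed about the unit circle, and put $\delta=\tan(\pi/\nu)$. Given $\epsilon>0$, choose a finite set $F\subset S$ such that $F$ is $\delta\epsilon$-dense in $S$ and $F\cap K$ is $\delta\epsilon$-dense in $K$. Put
$$S'=F+\epsilon Q,\qquad P=(F\cap K)+\epsilon Q.$$
Then $K\subset P\subset S'$, and $S$ is interior to $S'$. If $u$ is normal to $S'$ at $x$, it is normal there to one of the sets $y+\epsilon Q$, and $x$ is interior to none of them. Hence

(2) $\quad d(x-\epsilon u,S)\le\delta\epsilon,\qquad d(x,S)\ge(1-\delta)\epsilon .$

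The same holds with $P,K$ in place of $S',S$.

For fixed $\epsilon$ and large $\nu$, the polygon $P$ is a B-set. Otherwise a limit of unsafe normals gives $x,u$ with
$$u\cdot x\le w(u),\qquad x-\epsilon u\in K,\qquad d(x,K)=\epsilon .$$
Then $u$ is normal to $K$ at $x-\epsilon u$, so $u\cdot x\ge w(u)+\epsilon$, a contradiction.

We now use a lemma whose proof is given below.

**Lemma.** *If a polygon $S'$ contains a polygon which is a B-set, it contains a largest such polygon $P^*$. Every side of $P^*$ is held by $S'$. If $x$ is interior to $S'$ and lies on a side of $P^*$ with normal $u$, then some direction within the angle $2\pi/\nu$ of $u$ is unsafe at $x$.*

Take $\epsilon_n\to0$, and $\nu_n\to\infty$ fast enough for the Lemma to apply, obtaining $K\subset P_n^*\subset S_n'$. Every Hausdorff limit of the $P_n^*$ is a B-set between $K$ and $S$. Thus $P_n^*\to K$.

Let $x$ be a boundary point of $K$ interior to $S$. There are points $x_n\to x$ on sides of $P_n^*$. Let these sides have normals $u_n$ and be held at points $a_n$. Passing to a subsequence, let $u_n\to u$ and $a_n\to a$. The point $a$ is on the boundary of $S$, and $u\cdot a=u\cdot x$. Since $u_n$ is safe at $x_n$ and a nearby direction is not, $u\cdot x=w(u)$. So the critical line $L(u)$ contains $x$ and $a$.

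It remains to show that $L(u)$ is tangent at $a$ if $a$ is smooth. The gap which holds the side at $a_n$ has angle at most $\pi$. If $u_n',u_n''$ are the normals to the sides of $S_n'$ bounding this gap, then $u_n$ lies on the shorter arc between them. By continuity along these sides, (2) holds at $a_n$ for both $u_n'$ and $u_n''$. Hence the boundary of $S$ passes within $o(\epsilon_n)$ of $a_n-\epsilon_nu_n'$ and of $a_n-\epsilon_nu_n''$.

Move $a_n$ to the origin and magnify by $1/\epsilon_n$. Along a subsequence the boundary of $S$ converges locally to a line parallel to the tangent at $a$. By (2) this line is at distance at least 1 from the origin, and it contains the limits of the unit vectors $-u_n'$ and $-u_n''$. Both limits must be the foot of the perpendicular from the origin. Therefore $u$ is perpendicular to the tangent. ∎

*Proof of the Lemma.* Let $P\subset S'$ be a polygon which is a B-set. Let $E$ be a side of $P$ which is not held, with normal $u$ and line $\ell$. We show how to push $E$ outward.

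Let $\mathcal A$ be a finite family of lines with normals in $D$ which includes the lines of all sides of $P$ and $S'$. A gap of $S'$ at a point of $E$ does not meet $E$, so it lies on one side of $\ell$. Since $E$ is not held, $S'$ contains a half-disc facing $u$ at every point of $E$. In particular $S'$ has a vertex beyond $\ell$. Let $\ell'$ be the first parallel beyond $\ell$ which passes through an intersection of two lines of $\mathcal A$.

At an end $e$ of $E$, measure angles from $E$ toward $u$, so that $u$ has angle $\pi/2$. Let the adjoining gap of $P$ be $(0,\theta)$. We draw a ray from $e$ at an angle $\phi\in(0,\pi)$ as follows.

(i) If $\theta<\pi$, take $\phi=\theta$. The ray runs along the next side of $P$. No gap of $S'$ meets $(0,\theta)$, since it would lie in this sector and hold $E$.

(ii) If $\theta>\pi$, let $\phi$ be the smaller of $\theta-\pi$ and the least angle, if any, at which a gap of $S'$ at $e$ begins. This is positive, because $S'$ contains the half-discs along $E$. The ray prolongs the next side of $P$ or runs along a side of $S'$. All directions with angles in $[\pi/2,\phi+\pi/2]$ are normals to $P$ at $e$, and so are safe at $e$.

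In both cases the ray lies on a line of $\mathcal A$, and $S'$ contains the sector $(0,\phi)$ near $e$. Let $\Delta$ be the closed region bounded by $E$, $\ell'$ and the two rays.

The lines of $\mathcal A$ do not meet each other in the open strip between $\ell$ and $\ell'$. So $\Delta$ is a trapezoid or a triangle. Moreover these lines cut the strip into pieces, each of which reaches $\ell$ and lies wholly inside or wholly outside each of $P$ and $S'$. It follows that $\Delta\subset S'$. It follows also that a leg of type (i) lies in $P$, together with the piece on its other side.

Thus a normal to $\Delta$ at a point outside $P$ either equals $u$, or lies between $u$ and the outer normal to a leg of type (ii). In either case it is safe at a point of $\bar E\subset\Delta$. By (1), $P\cup\Delta$ is a B-set. It is strictly larger than $P$.

Call the pair $(\ell,u)$ of a side *loose* if $\ell$ passes through no vertex of $S'$. Sides with a loose pair are not held. Push each side which has the loose pair $(\ell,u)$, and take the union of the results. No side with this pair remains. The only loose pair which can be created is $(\ell',u)$, since a leg of type (ii) either prolongs an old side, with the same normal, or lies on the line of a side of $S'$.

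If $(\ell',u)$ is a loose pair of the new polygon, adjoin $\ell'$ to $\mathcal A$ and repeat. This creates no intersections beyond $\ell'$, and the vertices of $S'$ are among the intersections. After finitely many steps, therefore, the moving line carries no side with normal $u$ or passes through a vertex of $S'$. The number of loose pairs has then decreased.

By induction, $P$ is contained in a polygonal B-set in $S'$ with no loose pairs. There are only finitely many such polygons, since their sides lie on the lines through vertices of $S'$ with normals in $D$. Their union is the required $P^*$. Every side of $P^*$ is held, for otherwise it could be pushed.

Finally, let $x$ and $u$ be as in the last assertion, and suppose that all directions within $2\pi/\nu$ of $u$ are safe at $x$. On a short piece of the side containing $x$, erect a triangle whose other two normals are the neighbors of $u$ in $D$. If the piece is short enough, the triangle lies in $S'$. By (1) it can be adjoined to $P^*$, contrary to maximality. ∎

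**3. The case of semialgebraic $S$.** We use the standard facts about semialgebraic sets [3, 5]. Sets defined by first-order formulas are semialgebraic, and can be computed when the coefficients are rational. Semialgebraic choices can be made, and semialgebraic functions of one variable are piecewise smooth. The boundary of a semialgebraic plane set has finitely many corners.

**Theorem 2.** *Let $N=2$ and let $S$ be compact and semialgebraic. The boundary of $S$, finitely many critical lines and finitely many points divide the plane into finitely many cells (points, arcs and regions) such that $K(S)$ is a union of cells. If only finitely many critical lines touch $S$, these may be taken as the lines.*

*The core is obtained from $S$ by repeating the following step as long as possible: find a point at which the remaining set has an unsafe normal, and delete every cell whose closure contains this point. The set $S$ is approachable if and only if something is left.*

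*Proof.* We first find the lines. Put $S^\epsilon=\{x:d(x,S)\le\epsilon\}$, and let $\Lambda(\epsilon)$ be the set of $u$ for which $L(u)$ touches $S^\epsilon$.

Suppose that $\Lambda(\epsilon)$ is infinite for some $\epsilon>0$. It then contains an arc of directions $u(\theta)$ near which $w$ is smooth, and on which a touching point $a(\theta)$ can be chosen smoothly, either as a fixed corner or always as a point of tangency. In both cases $u\cdot a'=0$. Differentiating $u\cdot a=w(u)$ gives $u'\cdot a=u'\cdot\nabla w(u)$. By homogeneity, also $u\cdot a=u\cdot\nabla w(u)$. So $a=\nabla w(u)$, and the semialgebraic function
$$u\mapsto d(\nabla w(u),S)$$
equals $\epsilon$ on an arc. This can happen for only finitely many $\epsilon$.

For small $\epsilon>0$ the pairs $(\epsilon,u)$ with $u\in\Lambda(\epsilon)$ therefore form a semialgebraic set of dimension at most one. The set $\Lambda$ of limits of such $u$ as $\epsilon\downarrow0$ is finite.

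Let $K=K(S)$, which we may suppose nonempty. The cores $K(S^\epsilon)$ decrease to $K$. A boundary point of $K$ interior to $S$ is thus a limit of boundary points of $K(S^\epsilon)$ interior to $S$. By Theorem 1 it lies on $L(u)$ for some $u\in\Lambda$.

Let $Z$ be the union of these lines and the boundary of $S$. (If finitely many critical lines touch $S$, Theorem 1 allows us to use them instead.) The boundary of $K$ lies in $Z$.

Next we choose the points. At a smooth point $x$ of $Z$, with unit tangent $\tau$, consider the condition

(3) $\quad$ every $u$ with $u\cdot\tau\ge0$ is safe at $x$.

Let $V$ consist of the corners of $Z$, together with the points at which the truth of one of three statements is not locally constant along $Z$. The statements are (3) for $\tau$, (3) for $-\tau$, and membership in the boundary of $S$. The set $V$ is finite. The cells are the points of $V$, the components of $Z\setminus V$, and the components of the complement of $Z$. The closure of a cell is a union of cells, and so is $S$.

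Each region is contained in $K$ or disjoint from it. Suppose that an arc $\gamma$ meets $K$ without being contained in it. Then $\gamma\subset S$, and no region adjoining $\gamma$ belongs to $K$. So near each point of $\gamma$ the set $K$ lies in $\gamma$. Choose $x\in K\cap\gamma$ from which an open subarc disjoint from $K$ issues, in the direction $\tau$ say. Every $u$ with $u\cdot\tau>0$ is normal to $K$ at $x$. By continuity (3) holds at $x$, and hence all along $\gamma$.

Now prolong $K$ by a short closed piece of the subarc. Every normal at a new point has nonnegative inner product with the forward tangent there, and so is safe. This produces a larger B-set in $S$, which is impossible. Thus $K$ is a union of cells.

Finally, suppose that the deletions have so far left a closed union of cells $P\supset K$, and that $P$ has an unsafe normal at $x$. Then $x\notin K$, since otherwise the same vector would be normal to $K$. As $K$ is closed, no cell whose closure contains $x$ belongs to $K$. Deleting these cells leaves a smaller closed union of cells containing $K$. The process stops after finitely many steps, at the empty set or at a B-set, and in either case at $K$. ∎

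**Corollary 1.** *Let $N=2$, and let $X$ and the means $\bar m(i,j)$ be rational. If $S_t$ is a semialgebraic family of compact sets with rational coefficients, the set of $t$ for which $S_t$ is approachable is semialgebraic and can be computed.*

*Proof.* The sets $Z_t$ and $V_t$, constructed above from $\Lambda$, are defined by first-order formulas in $t$. Compute a cylindrical decomposition of $(t,x)$-space, with the variables $t$ first, which is compatible with these two families. The fibers of its cells over $t$ are connected, so each lies in a single cell of Theorem 2. Thus $K(S_t)$ is the fiber of one of the finitely many unions of cells of the decomposition. That one of these fibers is a B-set contained in $S_t$ is a first-order condition on $t$. ∎

**Corollary 2.** *For $N=2$ and rational data, there is an algorithm which decides whether a semialgebraic set is approachable, excludable or neither. If $\varphi$ is a continuous semialgebraic function on $X$ with rational coefficients, the largest $t$ for which $\{\varphi\ge t\}$ is approachable is an algebraic number, and it can be computed exactly.*

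*Proof.* For excludability, apply Corollary 1 in $M'$ to the sets $\{x\in X:d(x,S)\ge t\}$. For the last statement apply it in $M$ to the sets $\{\varphi\ge t\}$. A largest $t$ exists because limits of B-sets are B-sets. ∎

**4. The case $N=3$.** Both the description of the core and the algorithm fail in the next dimension.

**Theorem 3.** *There are a matrix $M$ whose entries are rational points of 3-space, a finite union $S_0$ of rational triangles and segments, and a computable sequence of rational segments $J_k$, such that no algorithm decides for which $k$ the set $S=S_0\cup J_k$ is approachable in $M$. Those of these sets which are approachable contain no semialgebraic B-set.*

Placing the example in a subspace gives the same result for every $N>3$.

*Proof.* We make $S$ approachable exactly when a certain computation does not halt.

*The computation.* By Minsky [12], there is a program with two counters for which it is undecidable whether it halts when started at instruction 1 with counters $(k,0)$. Each instruction halts, or increases a counter, or tests a counter and decreases it if it is positive.

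Assign distinct primes $p_j>5$ to the instructions. Code instruction $j$ with counters $(a,b)$ by any of the numbers $z=p_j2^a3^b5^c$ with $c\ge c^*$, where $c^*$ is a large constant to be chosen later. The initial code is $z_0=p_12^k5^{c^*}$.

The program becomes a finite list of rules. Rule $i$ *applies* to $z$ if $z/c_i$ is a product, possibly empty, of primes from a set $\Pi_i\subset\{2,3,5\}$. It then replaces $z$ by $\lambda_iz$. For example, a test of the first counter at instruction $j$ gives one rule with $c_i=2p_j5^{c^*}$, $\Pi_i=\{2,3,5\}$, and another with $c_i=p_j5^{c^*}$, $\Pi_i=\{3,5\}$. By including a power of 5 in $\lambda_i$ we make $\lambda_i>2$. No rule applies to a halting code. To any other code exactly one rule applies, and it produces a code of the next configuration.

Form a directed graph with nodes $A_0,A,B_i,C_i$. At these nodes a number $z$ is represented by $\rho=z-3$, $z-2$, $z-1$, $z+1$ respectively. The arcs are as follows.

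| arc | $z$ becomes | $\rho$ becomes |
|---|---|---|
| $A_0\to A$ | $z$ | $\rho+1$ |
| $A\to B_i$ | $z$ | $\rho+1$ |
| $B_i\to A$ | $\lambda_iz$ | $\lambda_i\rho+\lambda_i-2$ |
| $B_i\to C_i$ | $z$ | $\rho+2$ |
| $C_i\to C_i$, one for each $q\in\Pi_i$ | $z/q$ | $\rho/q+1-1/q$ |

Every map has the form $\alpha\rho+\beta$ with $\alpha,\beta>0$.

*The drawing.* Draw the graph in a plane with polygonal arcs and no crossings. The arcs leave $A$ to the right and arrive from the left. The circuits through the $B_i$ are nested and pass over $A$, and the arc from $A_0$ arrives below them. Each $C_i$ with its loops is a small copy of the same picture, placed beside $B_i$. The three arcs at $B_i$ meet at angles of about $120^\circ$. The node $A_0$ is the unique leftmost point.

Regard the bends as further nodes, so that the arcs consist of straight *edges*, no two of which have the same pair of ends. If an arc with map $\alpha\rho+\beta$ has $h$ edges, give the first the map $\alpha\rho+\beta/h$ and each of the others the map $\rho+\beta/h$. Every edge $e$ now has a map $f_e(\rho)=\alpha_e\rho+\beta_e$ with $\alpha_e,\beta_e>0$.

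Through each node other than the $B_i$ draw a *dividing line*, with the outgoing edges on its positive side and the incoming edges on its negative side. Through $B_i$ draw two dividing lines, one for each outgoing edge, with that edge on the positive side and the other two on the negative side.

Draw also a *starting line*, to the left of the graph, with the graph on its negative side. Choose a point $s_1$ on this line and a point $s_2$ on its positive side. Add the segments $s_1s_2$ and $s_2A_0$, the latter arriving on the negative side of the dividing line at $A_0$.

Place the drawing at height 1 in 3-space. Represent each of its marked points by a vector on the ray from the origin through it, so that its lines become planes through the origin. Give $s_1$ height 1, $s_2$ height $1/2$, and the nodes heights near 1. For an edge $e$ from $y$ to $y'$ put
$$d_e=y'-\alpha_ey.$$

We shall use the following planes $H_l$, each with a point $a_l\in H_l$:

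- the plane of each edge $e$, with either side positive and $a_l=d_e/\beta_e$;
- each dividing plane, with $a_l$ any point off the line through the origin and its node;
- the starting plane, with $a_l=2s_1$;
- the horizontal plane, with its lower side positive and $a_l=0$.

After a small perturbation we may suppose all data rational and in general position, in the following sense. None of the nodes, the vectors $d_e$, or the vectors $s_1,s_2,s_2-s_1$ lies in a plane $H_l$, with these exceptions: $y,y',d_e$ lie in the plane of $e$; a node lies in its dividing planes; and $s_1$ lies in the starting plane. This is possible because $d_e$ involves, with a nonzero coefficient, a node which is not an end of any other given edge. The dividing and starting planes can afterward be rotated slightly about the lines they must contain.

Near each node $y$ choose two *satellites* $y^*$. They are to lie on the negative side of the dividing planes at $y$, and on opposite sides of the plane of each edge at $y$, the outgoing edges at $B_i$ excepted. At $B_i$, take them close to the incoming edge, one on each side. At other nodes, take them close to the two halves of the dividing line. Give $C_i$ a third satellite $C_i^+$, on the positive side of its dividing plane.

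The satellites are to lie in no $H_l$. They are to be so close to their nodes that the segments $yy^*$ create no crossings in the drawing, and that $y^*$, $2y^*-y$ and $y-y^*/2$ are on the same side as $y$ of each $H_l$ not containing $y$.

*The set.* For an edge $e$ from $y$ to $y'$ put
$$I_e(\rho)=[\,y/\rho,\ y'/f_e(\rho)\,].$$
The segments $I_e(\rho)$ with $\rho\ge2$ are disjoint, and together with the origin they fill a triangle $R_e$. The identity
$$\frac{y'}{f_e(\rho)}=\frac{\alpha_e\rho}{f_e(\rho)}\cdot\frac y\rho+\frac{\beta_e}{f_e(\rho)}\cdot\frac{d_e}{\beta_e}$$
shows that each of them points toward the point $a_l$ of the plane of $e$, and stops short of it.

Let $S_0$ be the union of:

- the triangles $R_e$;
- the triangles with vertices $0,y,y^*$, for the two ordinary satellites of each node;
- the segments $[0,C_i^+]$, and the *exits* from $C_i/(c_i+1)$ to $2C_i^+/(c_i+1)$;
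- the segments $[0,s_1]$ and $[s_1,s_2]$.

Put $s_3=A_0/(z_0-3)$ and $J_k=[s_2,s_3]$. Each piece of $S$ lies in the cone over the corresponding part of the drawing. Apart from the origin, pieces can therefore meet only over points where these parts meet.

*The matrix.* Let $u_l$ be perpendicular to $H_l$ and point to its positive side, scaled so that $|u_l\cdot x|<1$ on all the sets $S$. Let $T_l$ be a tetrahedron with one vertex at $a_l$ and the opposite face in the plane $u_l\cdot x=1$. This face will be chosen large.

The columns of $M$ are the indices $l$. A row is a choice of one vertex from each $T_l$, and the entry in column $l$ is the vertex chosen from $T_l$. Then
$$w(u)=\max_l\min_{a\in T_l}u\cdot a .$$
So $K$ is a B-set exactly when, for every $l$ and every normal $u$ at a point $x\in K$,

(4) $\quad\min_{a\in T_l}u\cdot(a-x)\le0 .$

*If $S$ is approachable, the program does not halt.* Let $K\subset S$ be a B-set. By the proximal form of the viability theorem [8, Chapter 4, §2], condition (4) implies that from each $x\in K$ there starts, for each $l$, an absolutely continuous path $\xi(t)\in K$, $t\ge0$, with $\xi'\in T_l-\xi$ almost everywhere.

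If $x\in H_l$, then $e^t\,u_l\cdot\xi(t)$ is nondecreasing and starts at 0. Moreover $T_l$ meets $H_l$ only at $a_l$. So the path moves straight toward $a_l$ until it enters the positive side of $H_l$, which may happen at once or never. We draw three conclusions.

(a) *If $K$ contains an interior point of $I_e(\rho)$, it contains $y'/f_e(\rho)$.* Use the plane of $e$. Near each interior point of the segment, $S$ lies in this plane. So the path follows the segment to its end.

(b) *Suppose that $y/\rho\in K$ and that this is not the beginning of an exit. Then $\rho\ge2$, and for each dividing plane at $y$ there is an outgoing edge $e$ on its positive side with $y'/f_e(\rho)\in K$.* Near $y/\rho$, the set $S$ meets the dividing plane only in the line through $0$ and $y$, and $a_l$ is off this line. So the path enters the positive side at once. Near $y/\rho$, the only parts of $S$ on that side are the triangles of the edges in question. Hence, for one such edge, $K$ contains interior points of segments $I_e(\rho_n)$ with $\rho_n\ge2$ and $\rho_n\to\rho$. Now apply (a) and the closedness of $K$.

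(c) *$K$ contains $s_3$.* On a path for the horizontal plane, the height decreases at least as fast as $e^{-t}$. The origin is the only point of $S$ of height at most 0, so $0\in K$. Next use the starting plane, beginning at the origin. Near each point of $[0,s_1)$, the set $S$ has no points on the positive side. The path therefore runs to $s_1$, and must then enter $(s_1,s_2)$. From there a path for the horizontal plane descends along $s_1s_2s_3$ to $s_3$.

Say that a number $z$ is *present* at one of the original nodes $y$ if $y/\rho\in K$ for the $\rho$ representing $z$. Suppose that $z$ is present at $A$. By (b) it is present at some $B_i$. Then, by both dividing planes at $B_i$, the number $z$ is present at $C_i$ and $\lambda_iz$ is present at $A$.

A number $z$ present at $C_i$ either equals $c_i$, or is at least 1 and has $z/q$ present at $C_i$ for some $q\in\Pi_i$. The second alternative cannot continue forever, so rule $i$ applies to $z$.

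Thus, whenever $z$ is present at $A$, some rule $i$ applies to it and $\lambda_iz$ is present at $A$. By (c) and (b), $z_0$ is present at $A$. So the program does not halt. Moreover the numbers present at $A$ form an infinite set of integers, so $K$ is not semialgebraic.

*If the program does not halt, $S$ is approachable.* Follow the computation through the graph, starting from $A_0$. At each visit to a node $B_i$, follow also the branch to $C_i$, and go round its loops until $z=c_i$. Let $K$ be the union of:

- the segments $I_e(\rho)$ and the exits used in this way;
- the path $0s_1s_2s_3$, and the segments $[0,y^*]$ for all satellites;
- at each point $y/\rho$ visited, the four segments from $y/\rho$ to $2y^*/\rho$ and to $y^*/(2\rho)$, for the two ordinary satellites of $y$.

All the numbers $z$ which occur are integers not less than $5^{c^*}$. For large $c^*$, all the values $\rho$ therefore exceed 2, and $K\subset S$. Only finitely many distinct segments correspond to $\rho$ below a given bound, and the segments shrink to the origin as $\rho\to\infty$. So $K$ is compact.

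The direction of $I_e(\rho)$ tends to $d_e$ as $\rho\to\infty$, and that of $J_k$ tends to $-s_2$ as $z_0\to\infty$. The other segments have finitely many directions. By general position we can fix $c^*$ and $\eta>0$, independently of $k$, so that every segment of $K$ makes an angle at least $\eta$ with every $H_l$. The only exceptions are $I_e(\rho)$ with the plane of $e$, and $[0,s_1]$ with the starting plane.

Now choose the far face of $T_l$ so large that two conditions hold. First, it meets every ray from a point of any of the sets $S$ which makes an angle at least $\eta$ with $H_l$ and along which $u_l\cdot x$ increases. Second, $T_l$ contains those of $s_1$, $s_2$ and the satellites which are on the positive side of $H_l$.

If $K$ contains an initial part of $[x,a]$ for some $a\in T_l$, then (4) holds at $x$. So it suffices to find, for each $x\in K$ and each $l$, one of three things: that $x\in T_l$; a segment of $K$ leaving $x$ toward $a_l$; or a segment of $K$ leaving $x$ which *rises*, in the sense that $u_l\cdot x$ increases along it.

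At an interior point of a segment, one of the two directions rises, or else we are in an exceptional case and the segment points toward $a_l$. This covers the ends of segments which lie inside $[0,y^*]$. The other ends are treated as follows.

1. *A satellite, $s_1$ or $s_2$.* If the point is on the positive side of $H_l$, it belongs to $T_l$. If it is on the negative side, the segment toward the origin rises, or in the case of $s_2$ the segment toward $s_3$. For $s_1$ and the starting plane, the segment toward $s_2$ rises.

2. *The origin.* For the horizontal plane it equals $a_l$. For the starting plane, $[0,s_1]$ points toward $a_l$. Every other plane has a satellite on its positive side: for the plane of an edge, take a satellite of its head, and for a dividing plane, a satellite of the head of an outgoing edge on that side. The segment to this satellite rises.

3. *A visited point $y/\rho$.* If $y\notin H_l$, the directions $2y^*-y$ and $y^*/2-y$ are on opposite sides of $H_l$, and one of them rises. If $H_l$ is a dividing plane at $y$, an outgoing segment or an exit rises. If $H_l$ is the plane of an outgoing edge $e$ at $B_i$, then $I_e(\rho)\subset K$ points toward $a_l$. If $H_l$ is the plane of any other edge at $y$, an ordinary satellite of $y$ is on the positive side, and the segments toward its ray rise.

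Hence $K$ is a B-set and $S$ is approachable. Since $M$ and $S_0$ do not depend on $k$, the theorem follows from Minsky's. ∎

Theorem 3 concerns approachability only, and we have not settled whether excludability is decidable for $N=3$. Nor does the method of §2 apply to Blackwell's weak approachability, for which Vieille [16] proved that every set is weakly approachable or weakly excludable. We do not know whether there is an algorithm which tells, for a polygon in the plane, which of the two holds.
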